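\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\hqa}{\widehat{q}_\alpha}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\cdsplit}{\texttt{CD-split}\xspace}
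\newcommand{\cdsplitp}{\texttt{CD-split}$^+$\xspace}
\newcommand{\hpdsplit}{\texttt{HPD-split}\xspace}

\title{\texttt{CD-split} and \texttt{HPD-split}:\\
a counting proof of convergence to the oracle region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conformal methods \cdsplit, \cdsplitp and \hpdsplit turn a conditional
density estimate into a prediction region. The main result of Izbicki, Shimizu
and Stern is that these regions converge to the highest predictive density set
and have asymptotic conditional validity. We give one short proof for all three
methods. It counts the sample points on which the conformal and oracle rules
disagree, and the only sampling error it has to control is that of one binomial
variable. No convergence of empirical quantiles or distribution functions is
needed. The proof gives a finite-sample bound and dispenses with the original
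lower bound on the density of the oracle score. For the two methods that
partition the feature space, the original argument tacitly lets the number of
instances in a partition element diverge. We state this condition and show that
it is necessary as well as sufficient.
\end{abstract}

\section{Asymptotic goals in conformal prediction}
\label{sec:goals}

A conformal method uses past observations to assign to new features,
$\X\in\sX$, a region $C(\X)$ that contains the target,
$Y\in\sY\subseteq\mathbb{R}^p$, with probability at least $1-\alpha$
\citep{Vovk2005}. Throughout, $\alpha\in(0,1)$ is fixed. This guarantee is an
average over $\X$, and no informative method can offer it at every value of
$\X$ for every distribution \citep{Vovk2012,Lei2014}. One can still ask for it
at most values of $\X$ as the sample size $n$ grows \citep{Lei2018}:

\begin{definition}
\label{def:acv}
Let $\gamma_n(\x)=\P(Y\in C(\X)\mid\X=\x)$. A method has \emph{asymptotic
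conditional validity} if, for some possibly random sets $\Lambda_n$,
\[
 \P(\X\in\Lambda_n\mid\Lambda_n)=1-o_{\P}(1)
 \qquad\text{and}\qquad
 \sup_{\x\in\Lambda_n}|\gamma_n(\x)-(1-\alpha)|=o(1).
\]
\end{definition}

The first requirement is equivalent to $\P(\X\notin\Lambda_n)=o(1)$. The
probability $\gamma_n$ can be averaged over the past observations or conditioned
on them, and our results hold under both readings.

A second goal is that the region resemble the smallest one with the right
coverage. Let $f(y|\x)$ be the conditional density of $Y$, and write the
conditional distribution function and $\alpha$-quantile of $f(Y|\X)$ as
\begin{equation}
\label{eq:H}
 H(z|\x)=\int_{\{y:f(y|\x)\le z\}}f(y|\x)\,dy,
 \qquad
 q_\alpha(\x)=\inf\{z:H(z|\x)\ge\alpha\}.
\end{equation}

\begin{definition}
\label{def:hpd}
The \emph{highest predictive density (hpd) set} is
$C^*(\x)=\{y:f(y|\x)>q_\alpha(\x)\}$. A method \emph{converges to the hpd set}
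if $\P(Y\in C(\X)\sd C^*(\X))=o(1)$, where $\sd$ denotes symmetric difference.
\end{definition}

The main result of \citet[Section~4.2]{Izbicki2022}, stated there as one theorem
per method, is that \hpdsplit, \cdsplit and \cdsplitp reach both goals. Here we
derive it from an elementary fact: two initial segments of an ordered list
differ in exactly as many entries as their lengths do.

Section~\ref{sec:review} recalls the split method and earlier ways of analyzing
it. Section~\ref{sec:methods} defines the three methods, and
Section~\ref{sec:theory} states the results. The Appendix gives complete
proofs, which rely on no result from the works cited.

\section{Review of the split method and of some proof strategies}
\label{sec:review}

The split method \citep{Papadopoulos2002} works with a training set $\D'$, in
which we include any randomness used for fitting, and a prediction set
$\D=\{(\X_i,Y_i):i\le n\}$. The new instance is $(\X,Y)=(\X_{n+1},Y_{n+1})$. The
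following version has a separate cutoff in each element of a partition
\citep{Vovk2012,Lei2014}. Partitions are at most countable, and all sets and
functions are measurable.

\begin{definition}
\label{def:split}
Let a score $\hg:\sX\times\sY\to\mathbb{R}$ and a partition $\sA$ of $\sX$ be
computed from $\D'$, and let $A(\x)$ be the element of $\sA$ that contains $\x$.
Set $U_i=\hg(\X_i,Y_i)$, $U=U_{n+1}$, and
\[
 J=\{i\le n+1:\X_i\in A(\X)\},\qquad N=|J|-1,\qquad k=\lfloor N\alpha\rfloor.
\]
The cutoff $T$ is the $k$-th smallest of the $U_i$ with
$i\in J\setminus\{n+1\}$, or $-\infty$ if $k=0$. The prediction region is
$C(\X)=\{y:\hg(\X,y)\ge T\}$.
\end{definition}

The usual way to study $C$ is to locate $T$ first. \citet{Izbicki2022} do so
through nine lemmas. They discard the instances at which the density is poorly
estimated, bound empirical quantiles of the remaining ones, and invert
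distribution functions, with separate arguments for the methods with and without
a partition. \citet[Section~5.4]{Angelopoulos2024} treat a general score with a
single cutoff, also passing from convergence of the quantile to convergence of
the region.

Another way is to control a whole empirical distribution function.
\citet[Lemma~1]{Chernozhukov2021} use its uniform convergence to find the limit
of the conformal $p$-value. For scores without ties,
\citet[Section~3.4]{Laplante2026} uses Kolmogorov--Smirnov distances to compare
the region with the level sets of a base score. Related results include rates
for \hpdsplit under smoothness and margin conditions \citep{Ohn2026}, and
asymptotic conditional coverage for tree partitions whose elements hold a
diverging number of instances \citep[Theorem~2]{Santos2026}.

We count disagreements instead. The closest argument we know is that of
\citet[proof of Lemma~A.1]{Gui2026}. For a score without ties, they use
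exchangeability and a binomial count to compare a conformal region with the
population level set of \emph{the same score}. \citet[Theorem~5]{Li2026} also
averages a deterministic inequality over the $n+1$ instances, in order to bound
excess length. Passing through an intermediate level set of the estimated score
is a familiar step for plug-in rules \citep{Denis2015}. What we add is to carry
out the count inside a partition element, with ties allowed, against a region
that need not be a level set of the score. In this form it covers all three
methods at once.

The other ingredients are adapted from \citet{Izbicki2022} and proved again
below. They are the uniformity of $H(f(Y|\X)|\X)$, the uniform comparison of $H$
with its estimate, the use of a Lipschitz bound to pass from $L^2$ to pointwise
distances, and the use of Markov's inequality to pass from
Definition~\ref{def:hpd} to Definition~\ref{def:acv}.

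\section{Three methods built on a conditional density estimate}
\label{sec:methods}

Let $\hf(y|\x)\ge0$ be an estimate of $f(y|\x)$ computed from $\D'$. Define
$\hH$ and $\hqa$ by putting $\hf$ in place of $f$ in \eqref{eq:H}. We take
$\hqa$ to be finite, as it is whenever $\hf(\cdot|\x)$ integrates to one. The
methods of \citet{Izbicki2020,Izbicki2022} are cases of
Definition~\ref{def:split}. With each we record a width, $h$, which measures how
coarse the partition is at the new instance.

\begin{definition}[\texttt{CD-split}]
The score is $\hf(y|\x)$. Given a partition $\sI$ of $[0,\infty)$, the elements
of $\sA$ are the nonempty sets $\{\x:\hqa(\x)\in I\}$, $I\in\sI$. The width $h$
is the diameter of the $I$ that contains $\hqa(\X)$.
\end{definition}

\begin{definition}[\texttt{HPD-split}]
The score is $\hH(\hf(y|\x)|\x)$ and $\sA=\{\sX\}$, so that $N=n$. We set $h=0$.
\end{definition}

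\begin{definition}[\texttt{CD-split}$^+$]
The score is $\hf(y|\x)$, and $\sA$ is a Voronoi partition, with centroids
computed from $\D'$, for the profile distance
\[
 d(\x_a,\x_b)=\left(\int_{-\infty}^{\infty}
 \big(\hH(z|\x_a)-\hH(z|\x_b)\big)^2\,dz\right)^{1/2}.
\]
The width $h$ is the diameter of $A(\X)$ with respect to $d$.
\end{definition}

\section{Theoretical properties of the three methods}
\label{sec:theory}

\subsection{Finite-sample bounds}

We begin with the sampling scheme and the regularity of the oracle score.

\begin{assumption}
\label{ass:iid}
The instances $(\X_i,Y_i)$, $i\le n+1$, are i.i.d.\ and independent of $\D'$.
\end{assumption}

\begin{assumption}
\label{ass:lip}
There is an $M>0$ such that $H(\cdot|\x)$ is $M$-Lipschitz for every $\x$.
\end{assumption}

\citet{Izbicki2022} ask for more than Assumption~\ref{ass:lip}: a derivative
that is bounded above everywhere and bounded away from zero near
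$q_\alpha(\x)$. Their other assumptions are the same as ours.

The counting argument shows that, apart from ties and a binomial term, the
conformal cutoff errs at most twice as often as any cutoff fixed in advance on
each partition element.

\begin{lemma}
\label{lem:count}
Suppose that Assumptions~\ref{ass:iid} and~\ref{ass:lip} hold, and condition on
$\D'$. For every score, every partition $\sA$, and every $c:\sX\to\mathbb{R}$
that is constant on each element of $\sA$,
\begin{align}
 \P\big(Y\in C(\X)\sd C^*(\X)\big)
 &\le 2\,\P\big(\{U>c(\X)\}\sd\{Y\in C^*(\X)\}\big)\nonumber\\
 &\qquad+\P(U=T)+3\,\E\big[(N+1)^{-1/2}\big],\label{eq:count}\\
 \P\big(Y\notin C(\X)\big)
 &\le\alpha-\alpha\,\E\big[(N+1)^{-1}\big].\label{eq:valid}
\end{align}
\end{lemma}

Inequality \eqref{eq:valid} is the classical conformal guarantee with its slack
retained. To apply \eqref{eq:count}, it is enough to exhibit one good $c$ for
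each method.

\begin{assumption}
\label{ass:bounded}
$\sY$ is bounded. Its Lebesgue measure is denoted by $|\sY|$.
\end{assumption}

\begin{theorem}
\label{thm:bound}
Let $\delta=\sup_{y\in\sY}|\hf(y|\X)-f(y|\X)|$ and $\Delta=(|\sY|+M)\delta$.
Let $w=0$ for \hpdsplit, $w=Mh$ for \cdsplit, and $w=(3Mh^2)^{1/3}$ for
\cdsplitp. Under Assumptions~\ref{ass:iid}, \ref{ass:lip}
and~\ref{ass:bounded}, each of these methods satisfies
\[
 \P\big(Y\in C(\X)\sd C^*(\X)\big)
 \le 10\,\E\big[\min(2\Delta+w,1)\big]+3\,\E\big[(N+1)^{-1/2}\big].
\]
\end{theorem}

\subsection{Convergence to the oracle region and conditional validity in the limit}

It remains to require that the density estimate improve with $n$.

\begin{assumption}
\label{ass:consistent}
For some $\eta_n=o(1)$ and $\rho_n=o(1)$,
$\P\big(\E[\delta^2\mid\hf\,]\ge\eta_n\big)\le\rho_n$.
\end{assumption}

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{ass:iid}, \ref{ass:lip}, \ref{ass:bounded}
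and~\ref{ass:consistent} hold. For \hpdsplit, and for \cdsplit and \cdsplitp
with $h=o_{\P}(1)$, the following are equivalent:
\begin{enumerate}
 \item[(a)] $N\to\infty$ in probability;
 \item[(b)] the method converges to the hpd set;
 \item[(c)] the method has asymptotic conditional validity.
\end{enumerate}
In particular, \hpdsplit satisfies (b) and (c), since it has $N=n$.
\end{theorem}

Condition (a) does not appear in the original statements for \cdsplit and
\cdsplitp, which ask only that the partition elements shrink. It is used in the
original proofs, where $N$ is treated as a binomial variable with $n$ trials and
a fixed positive success probability. By Theorem~\ref{thm:main}, no weaker
condition gives either conclusion. Nor does (a) follow from the other
hypotheses:

\begin{example}
Let $X\sim\mathrm{Unif}(1,2)$, $\sY=[0,1]$ and
$\hf(y|x)=f(y|x)=3x(1-\sqrt{xy})_+$. Then $f(Y|X)=3XB$, where
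$B=1-\sqrt{XY}$ is $\mathrm{Beta}(2,2)$ and independent of $X$. Hence all the
original assumptions hold, and $\hqa(x)=3xb_\alpha$, with $b_\alpha$ the
$\alpha$-quantile of $B$. Run \cdsplit with intervals of length $\ell/n$, for a
constant $\ell>0$. Then $h\to0$, but $\E[N]\le\ell/(3b_\alpha)$. Thus (a) fails,
and so do (b) and (c).
\end{example}

On the other hand, (a) holds whenever $\sA$ has at most $m_n=o(n)$ elements.
Indeed, by exchangeability, $(n+1)\E[(N+1)^{-1}]$ is the expected number of
elements occupied by $\X_1,\ldots,\X_{n+1}$, which is at most $m_n$.

\section{Final remarks}

Convergence to the hpd set concerns which instances are covered, so it can be
proved without finding the value of the conformal cutoff. This is why no
distribution function has to be inverted, and why no lower bound on the slope of
$H$ is needed. The three methods differ only in the few lines that check the
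comparison cutoff $c$.

\citet{Izbicki2022} suggest that $\sY$ need not be bounded. This is true when
$\hf(\cdot|\x)$ integrates to one. Assumption~\ref{ass:bounded} enters our proof
only through $\int|\hf-f|\,dy\le|\sY|\delta$, with both densities evaluated at
$\X$. Splitting $\sY$ according to whether $f\le\sqrt\delta$, and using
$H(0|\X)=0$, one has instead
\[
 \int|\hf-f|=2\int(f-\hf)_+\le2\int\min(f,\delta)
 \le2H(\sqrt\delta\,|\X)+2\sqrt\delta\le2(M+1)\sqrt\delta.
\]
Theorems~\ref{thm:bound} and~\ref{thm:main} then hold for unbounded $\sY$ with
$\Delta=2(M+1)\sqrt\delta+M\delta$.

\appendix
\section{Proofs}

Section~\ref{app:count} carries out the count, Section~\ref{app:bound} applies
it to the three methods, and Section~\ref{app:main} takes limits. In the first
two, $\D'$ is held fixed. Note that $H(q_\alpha(\x)|\x)=\alpha$ by continuity,
so $\P(Y\notin C^*(\X)\mid\X)=\alpha$.

\subsection{Proof of Lemma~\ref{lem:count}}
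\label{app:count}

\begin{proof}
List the indices in $J$ by increasing $U_i$, breaking ties uniformly at random,
and let
\begin{gather*}
 R=\{\text{the first $k$ indices of the list}\},\\
 L=\{i\in J:U_i\le c(\X_i)\},\qquad
 O=\{i\in J:Y_i\notin C^*(\X_i)\}.
\end{gather*}
Since $c(\X_i)$ is the same for all $i\in J$, both $R$ and $L$ are initial
segments of the list. Hence
$|R\sd L|=\big|k-|L|\big|\le\big|k-|O|\big|+|L\sd O|$, and therefore
\begin{equation}
\label{eq:sets}
 |R\sd O|\le2\,|L\sd O|+\big|k-|O|\big|.
\end{equation}

The set $J$ depends only on the features, so given $J$ the count $|O|$ is
$\mathrm{Binomial}(N+1,\alpha)$. Its standard deviation is at most
$\sqrt{N+1}$ and its mean is within $2$ of $k$. Thus the last term of
\eqref{eq:sets} has conditional mean at most $3\sqrt{N+1}$.

For a set $j\ni n+1$, the event $\{J=j\}$ says that the instances indexed by $j$
share a partition element that holds no other instance. Permuting these
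instances does not change this event, so they are exchangeable given it.
Consequently, for each of $S=R$, $S=R\sd O$ and $S=L\sd O$,
\begin{equation}
\label{eq:exch}
 \P(n+1\in S)=\E\big[\,|S|/(N+1)\big].
\end{equation}
Dividing \eqref{eq:sets} by $N+1$ and taking expectations now gives
\[
 \P(n+1\in R\sd O)\le2\,\P(n+1\in L\sd O)+3\,\E\big[(N+1)^{-1/2}\big].
\]

If $U<T$, fewer than $k$ indices precede $n+1$ in the list. If $U>T$, at least
$k$ do. So the events $\{Y\notin C(\X)\}$ and $\{n+1\in R\}$ agree outside
$\{U=T\}$, which proves \eqref{eq:count}. Moreover, the first event is contained
in the second. By \eqref{eq:exch}, its probability is at most
$\E[k/(N+1)]\le\E[\alpha N/(N+1)]$, which is \eqref{eq:valid}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}
\label{app:bound}

\begin{proof}
We omit the argument $\X$ from $f$, $\hf$, $H$, $\hH$ and $c$. Changing the
integrand of $\hH(z)$ from $\hf$ to $f$ alters it by at most
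$\int|\hf-f|\le|\sY|\delta$. The resulting integral lies between $H(z-\delta)$
and $H(z+\delta)$, because
$\{f\le z-\delta\}\subseteq\{\hf\le z\}\subseteq\{f\le z+\delta\}$. Hence
\begin{equation}
\label{eq:HH}
 \sup_z|\hH(z)-H(z)|\le\Delta.
\end{equation}

Let $W=H(f(Y))$ and $\varepsilon=2\Delta+w$. For each method we choose a cutoff
$c$ and a nondecreasing function $\phi$, determined by $\X$, such that
\begin{equation}
\label{eq:phi}
 |\phi(U)-W|\le\varepsilon
 \qquad\text{and}\qquad
 |\phi(c)-\alpha|\le\varepsilon.
\end{equation}
For \hpdsplit, take $\phi(u)=u$ and $c=\alpha$. Then
$|U-W|\le\Delta+M\delta\le\varepsilon$ by \eqref{eq:HH}.

For the other two methods take $\phi=H$, so that
$|\phi(U)-W|\le M\delta\le\varepsilon$. Fix a point $\x_A$ in each $A\in\sA$,
and let $c=\hqa(\x_A)$ on $A$. It suffices to check that
$|H(c)-\alpha|\le\Delta+w$.
\begin{itemize}
 \item \cdsplit. Here $|c-\hqa(\X)|\le h$, so $\hH(z)<\alpha$ for $z<c-h$ and
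 $\hH(z)\ge\alpha$ for $z>c+h$. By \eqref{eq:HH} and
 Assumption~\ref{ass:lip}, $|H(c)-\alpha|\le\Delta+Mh$.

 \item \cdsplitp. Let $A=A(\X)$, and suppose that
 $t=|H(c)-\alpha|-\Delta$ is positive. For every $u>0$ we have
 $\hH(c-u|\x_A)<\alpha\le\hH(c+u|\x_A)$. So \eqref{eq:HH} and
 Assumption~\ref{ass:lip} give
 \begin{align*}
  \hH(c+u|\x_A)-\hH(c+u)&\ge t-Mu &&\text{if }H(c)<\alpha,\\
  \hH(c-u)-\hH(c-u|\x_A)&\ge t-Mu &&\text{if }H(c)>\alpha.
 \end{align*}
 In both cases
 $h^2\ge d^2(\x_A,\X)\ge\int_0^{t/M}(t-Mu)^2\,du=t^3/(3M)$, that is, $t\le w$.
\end{itemize}

Now $Y\in C^*(\X)$ implies $W\ge\alpha$, and $Y\notin C^*(\X)$ implies
$W\le\alpha$. By \eqref{eq:phi}, $U>c$ implies $W\ge\alpha-2\varepsilon$, and
$U\le c$ implies $W\le\alpha+2\varepsilon$. Therefore
\[
 \{U>c\}\sd\{Y\in C^*(\X)\}\subseteq\{|W-\alpha|\le2\varepsilon\}.
\]
Also, $U=T$ requires that $T$ be finite and $|W-\phi(T)|\le\varepsilon$. Given
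$\D$ and $\X$, the variable $W$ is uniform on $(0,1)$ because $H$ is continuous,
while $\varepsilon$, $\phi$ and $T$ are fixed. The two probabilities on the
right of \eqref{eq:count} are thus at most $4\,\E[\min(\varepsilon,1)]$ and
$2\,\E[\min(\varepsilon,1)]$, respectively. Substitute these bounds and average
over $\D'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
(a)$\Rightarrow$(b). Assumption~\ref{ass:consistent} and Jensen's inequality
give $\E[\min(\delta,1)]\le\rho_n+\sqrt{\eta_n}=o(1)$. Hence
$2\Delta+w=o_{\P}(1)$, and both terms in Theorem~\ref{thm:bound} vanish by
bounded convergence.

(b)$\Rightarrow$(c). Let $r_n(\x)$ be the probability of
$\{Y\in C(\X)\sd C^*(\X)\}$ under the same conditioning as $\gamma_n(\x)$. Then
$|\gamma_n(\x)-(1-\alpha)|\le r_n(\x)$ and $a_n:=\E[r_n(\X)]=o(1)$. Take
$\Lambda_n=\{\x:r_n(\x)\le\sqrt{a_n}\}$. By Markov's inequality,
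$\P(\X\notin\Lambda_n)\le\sqrt{a_n}$.

(c)$\Rightarrow$(a). Under (c), $\P(Y\in C(\X))=\E[\gamma_n(\X)]\to1-\alpha$. By
\eqref{eq:valid}, $\E[(N+1)^{-1}]\to0$, so $N\to\infty$ in probability.
\end{proof}

\end{document}
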